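# The Threshold for Greedy Teaching Set Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known general upper bounds on the best-case teaching dimension of a class $\mathcal C$ of VC dimension $d$ come from a greedy algorithm, which repeatedly fixes the $k$ labels that leave the fewest concepts. Compton, Pabbaraju and Zhivotovskiy (COLT 2025) showed that its output can have size $\Omega(\log\log|\mathcal C|)$ when $k\le (d-1)/4$. When $k$ is a suitably large multiple of $d$, the output has size $O(d^2)$. We prove that the transition from unbounded to bounded output occurs at $k=(2-o(1))d$. The $\Omega(\log\log|\mathcal C|)$ lower bound holds up to $k=2d-O(\sqrt d\log d)$, and for every $k\ge 2d$ the output size is bounded in terms of $d$ alone. We also strengthen the lower bound by a factor exponential in $d$ for $2\le k\le(1-\varepsilon)d$. For $2\le k=o(d)$ it becomes $2^{(1-o(1))d}\log\log|\mathcal C|$, which matches the exponent in the upper bound of Moran, Shpilka, Wigderson and Yehudayoff (FOCS 2015).

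## 1 Introduction

A *teaching set* for a concept $c$ in a finite class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ is a set of points on which no other concept agrees with $c$. The *best-case teaching dimension* $\mathrm{TS}_{\min}$ is the least size of a teaching set for any concept. Simon and Zilles (2015) asked, in an equivalent form, whether $\mathrm{TS}_{\min}=O(d)$ for classes of VC dimension $d$.

Kuhlmann (1999) had settled the case $d=1$. For general $d$, Moran et al. (2015) proved the bound $O(d2^d\log\log|\mathcal C|)$. Chen, Cheng and Tang (2016) improved it to $O(d2^d)$, and Hu et al. (2017) showed that $\mathrm{TS}_{\min}\le 40d^2$. The question has now been answered in the negative: Chen, Liang and Wang (2026) and Hanneke and Shaeiri (2026) construct classes with $\mathrm{TS}_{\min}=\Omega(d^2)$, and Benevides et al. (2026) announce the same bound.

One procedure underlies all these upper bounds. A *sample* $p$ is a set of labeled points, and $\mathcal C|_p$ is the set of concepts consistent with it. The sample is *realizable* if $\mathcal C|_p\neq\emptyset$.

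> **Algorithm 1: $\mathrm{Greedy}(\mathcal C,k)$.** While $|\mathcal C|>1$, choose a realizable sample $p$ of at most $k$ points that minimizes $\big|\mathcal C|_p\big|$, preferring fewer points in a tie, and replace $\mathcal C$ by $\mathcal C|_p$. Return all the points chosen.

Compton, Pabbaraju and Zhivotovskiy (2025) studied how large $k$ must be for this procedure to work. Their main theorem gives, for each $k\ge2$, classes of VC dimension at most $4k+1$ on which the output has size $\Omega(\log\log|\mathcal C|)$. They also observe that the argument of Hu et al. bounds the output by $O(d^2)$ when $k=\lceil c'd\rceil$ for a large constant $c'$. The dependence on $|\mathcal C|$ thus disappears somewhere between $d/4$ and $c'd$. The recent quadratic lower bounds do not locate this point, since they are functions of $d$ only.

We locate it up to lower-order terms, and we determine the exponential dependence on $d$ for small $k$. The table gives the worst-case output size over classes of VC dimension at most $d$.

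| | **Upper bound** | **Lower bound** |
|---|---|---|
| $2\le k=o(d)$ | $2^{(1+o(1))d}\log\log\lvert\mathcal C\rvert$; Moran et al. | $2^{(1-o(1))d}\log\log\lvert\mathcal C\rvert$; **Theorem 1** |
| $2\le k\le(1-\varepsilon)d$ | $2^{O(d)}\log\log\lvert\mathcal C\rvert$; Moran et al. | $2^{\Omega_\varepsilon(d)}\log\log\lvert\mathcal C\rvert$; **Theorem 1** |
| $2\le k\le 2d-C\sqrt d\log d$ | $O_d(\log\log\lvert\mathcal C\rvert)$; Moran et al. | $\Omega(\log\log\lvert\mathcal C\rvert)$; **Theorem 4** |
| $k\ge 2d$ | $O_d(1)$; **Theorem 11** | $\Omega(d^2)$; the 2026 works above |

Here $C$ is an absolute constant and $d$ is large. Our lower bounds hold along infinite families of classes, with $d$ and $k$ fixed.

Our main result is the pair of Theorems 4 and 11: the constant $1/4$ of Compton et al. can be raised to $2$, and no further. In particular, the output can be unbounded even when each round may fix almost twice as many points as the class can shatter. We do not determine the exact threshold inside the remaining window of width $O(\sqrt d\log d)$, and our bound at $k=2d$ is of tower type.

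Both lower bounds use the scheme of Compton et al., with levels of rapidly growing size and a domain divided into head and tail points. The tail in Theorem 4 adapts the constructions of Chen, Liang and Wang and of Hanneke and Shaeiri; Section 3 says which parts are theirs.

Section 2 contains the simpler construction, which covers $k\le d-2$. Section 3 reaches $k=(2-o(1))d$, and Section 4 proves the upper bound. Appendix A recalls why the bound of Moran et al. applies to every $k\geq 2$. We identify a concept with the set of points it labels $1$, and write $(T,0)$ for the all-zero sample on $T$. Logarithms are to base $2$ unless written $\ln$.

## 2 Lower bound for $k\le d-2$

Our first theorem lowers the VC dimension $4k+1$ to $k+2$, and turns any spare dimension into a larger coefficient of $\log\log|\mathcal C|$. Define
$$R(d,k)=\max_{0\le z\le d+1}\ \frac{\binom{d+1}{z}}{k^2(d+2)\binom{k+z+2}{k+1}}.$$

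**Theorem 1 (Lower Bound for $k\le d-2$).** *Let $2\le k\le d-2$ and $r=\max\{1,\lfloor R(d,k)\rfloor\}$. There are concept classes $\mathcal F_1,\mathcal F_2,\dots$ such that*

1. *$\mathcal F_N$ has VC dimension at most $d$;*
2. *$\mathrm{Greedy}(\mathcal F_N,k)$ returns exactly $kN$ points;*
3. *$kN\ge \frac r5\log\log|\mathcal F_N|$ for all sufficiently large $N$.*

*Moreover, $r\ge 2^{d-O(k\log(2d/k))}$. For fixed $\varepsilon>0$, large $d$ and $k\le(1-\varepsilon)d$, also $r\ge 2^{\Omega(\varepsilon^2d)}$.*

**Construction of the class.** Set
$$D=\binom k2(r-1)+1,\qquad e_1=24kD,\qquad e_{i+1}=\lceil(1+2k/r)e_i\rceil,\qquad q_i=2^{e_i}.$$
Note that $r\le D<k^2r$.

*Domain.* There are $N$ disjoint levels. Level $i$ consists of a set $T_i$ of $k$ head points and a set $U_i$ of $q_i^r$ tail points. We identify $U_i$ with the polynomials of degree less than $r$ over $\mathbb F_{q_i}$, and fix distinct elements $\alpha_{i,1},\dots,\alpha_{i,D}$ of this field.

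For $j\in[D]$, let $\Pi_j$ be the following partition of the domain into *cells*. Each head point is its own cell, and each $U_i$ is split into $q_i$ cells according to the value at $\alpha_{i,j}$. Two points share a cell for at most $r-1$ values of $j$. Hence any $k$ points lie in distinct cells of some $\Pi_j$. This is the standard perfect hash family obtained from a Reed–Solomon code.

*Concept class.* Let $Y_i$ be the union of $U_i$ and all levels below $i$. The concepts of level $i$ are the sets
$$\{t\}\cup(E\,\triangle\,\{y\}),$$
where $t\in T_i$, $y\in U_i$, and $E\subseteq Y_i$ is a union of at most $k$ cells of a single partition $\Pi_j$. Let $\mathcal C_i$ consist of the empty concept and all concepts of levels $1,\dots,i$. Put $\mathcal F_N=\mathcal C_N$.

**Claim 2 (Growth of the Levels).** *For $0\le i\le N$, we have $|\mathcal C_i|+k<q_{i+1}^r$.*

*Proof.* This is clear for $i=0$. For $i\ge1$, each partition has fewer than $2iq_i$ cells in $Y_i$, so there are at most $D(2iq_i)^k$ choices of $E$. Summing over levels gives
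$$|\mathcal C_i|+k\le 1+k+ikD(2i)^kq_i^{r+k}<(4kDi^2)^kq_i^{r+k}.$$
Since $q_i\ge 24kD\cdot2^{i-1}\ge4kDi^2$, the right side is at most $q_i^{r+2k}\le q_{i+1}^r$. ∎

**Size of teaching set.** The cells can fit any sample on $Y_i$, and the free point $y$ then supplies many consistent concepts. The algorithm can avoid them only by setting all of $T_i$ to zero.

**Lemma 3.** *For $i\geq1$, the unique greedy choice on $\mathcal C_i$ is $(T_i,0)$, and it leaves $\mathcal C_{i-1}$.*

*Proof.* A concept of $\mathcal C_i$ meets $T_i$ exactly when it has level $i$, so $(T_i,0)$ leaves $\mathcal C_{i-1}$.

Let $p$ be any other realizable sample of at most $k$ points. It has no positive point above level $i$ and at most one in $T_i$. If it has one in $T_i$, call it $t$. Otherwise let $t$ be a point of $T_i$ outside $p$, which exists because $p\neq(T_i,0)$.

Choose a partition that separates the points of $p$, and let $E$ be the union of the cells of the positive points of $p$ in $Y_i$. For every $y\in U_i$ outside $p$, the concept $\{t\}\cup(E\triangle\{y\})$ is consistent with $p$. By Claim 2, the sample $p$ leaves at least $q_i^r-k>|\mathcal C_{i-1}|$ concepts. ∎

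The algorithm therefore chooses $T_N,\dots,T_1$ in turn, which proves Part 2.

**VC dimension of the concept class.** If $r=1$, all cells are single points. Every concept then has at most $k+2\le d$ points, and Part 1 follows.

Otherwise $r\le R(d,k)$. Let $z$ attain the maximum defining $R(d,k)$, and let $S$ be a set of $d+1$ points. We count the traces on $S$ with exactly $z$ zeros. Each is obtained by changing at most one label in the trace of a union of at most $k+1$ cells of some $\Pi_j$. That union has at most $z+1$ zeros on $S$.

For fixed $j$, the trace of such a union is described by a binary string indexed by the cells that meet $S$. The string has at most $k+1$ ones and at most $z+1$ zeros. Pad it at the end to have exactly these numbers of ones and zeros. Padding is injective because the original length is fixed, so there are at most $\binom{k+z+2}{k+1}$ strings. The number of traces with $z$ zeros is thus at most
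$$D(d+2)\binom{k+z+2}{k+1}<k^2r(d+2)\binom{k+z+2}{k+1}\le\binom{d+1}z .$$
So $S$ is not shattered, which proves Part 1.

**Size of the concept class.** Since $e_i\ge r$, we have $e_{i+1}\le(1+3k/r)e_i$. Claim 2 gives
$$\log\log|\mathcal F_N|\le\log(re_{N+1})\le\log(24kDr)+\frac{3kN}{r\ln2}.$$
As $3/\ln2<5$, Part 3 follows.

**Estimating $r$.** Taking $z=\lfloor(d+1)/2\rfloor$ gives
$$R(d,k)\ge\frac{2^{d+1}}{k^2(d+2)^2\binom{2d}{k+1}}\ge2^{d-O(k\log(2d/k))}.$$
If $k\le(1-\varepsilon)d$, take $z=\lfloor\varepsilon d/2\rfloor$ instead. Using $\binom{k+z+2}{k+1}\le(k+2)\binom{k+z+1}{z}$, we obtain
$$R(d,k)\ge\frac1{(d+2)^4}\left(\frac{d+1}{k+z+1}\right)^{z}\ge\frac{(1+\varepsilon/4)^{z}}{(d+2)^4}.$$
This completes the proof of Theorem 1.

## 3 Lower bound for $k\le(2-o(1))d$

The previous construction realizes all labelings of $k$ points, so it cannot work for $k>d$. We now build a head of VC dimension about $k/2$ and a tail of VC dimension $o(k)$, each of which still withstands samples of size $k$.

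**Theorem 4 (Lower Bound up to the Threshold).** *Let $k\ge2$ and $n=\lceil\sqrt{2k+1}\,\rceil$. There are concept classes $\mathcal F_1,\mathcal F_2,\dots$ such that*

1. *$\mathcal F_N$ has VC dimension at most $\lfloor k/2\rfloor+2+6n\log(4n)=k/2+O(\sqrt k\log k)$;*
2. *$\mathcal F_N$ and its domain both have size at most $2^{2^{20kN}}$;*
3. *$\mathrm{Greedy}(\mathcal F_N,k)$ returns exactly $kN\ge\frac1{20}\log\log|\mathcal F_N|$ points.*

For a sufficiently large absolute constant $C$ and $d\geq 2$, the bound in Part 1 is at most $d$ whenever $k\le2d-C\sqrt d\log d$.

A class with $\mathrm{TS}_{\min}>k$ is not enough for the tail. We need a nested sequence of classes, of fixed VC dimension, in which the number of concepts left by any realizable sample of size $k$ tends to infinity. We take the addresses, routes, tags, blocks and anchor argument from Chen, Liang and Wang (2026). The idea of forbidding one random next jump is from Hanneke and Shaeiri (2026, Section 2). To these we add a tower of subfields, which produces the nested classes, and we use a simple blockwise acceptance rule. Everything needed is proved below.

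**Construction of the class.** Set
$$L=n^2>2k,\qquad \Lambda=4^{L+1},\qquad Q_i=2^{\Lambda^i}\quad(i\geq0).$$
The domain is the disjoint union of a head and a tail.

*Head.* The head is the grid $[N]\times[k]$, with rows $T_1,\dots,T_N$ and $k$ columns. A subset of the grid belongs to the class $\mathcal H$ if

- it meets at most $\lfloor k/2\rfloor+1$ columns, and
- in each column it occupies an initial segment of the rows, except that in one column it may instead occupy a single arbitrary point.

The *height* of $h\in\mathcal H$ is the largest $i$ such that $h$ meets $T_i$. The empty concept has height $0$.

*Tail domain.* We call the elements of $[L]$ *layers*. For $0\le i\le N$ and $\ell\in[L]$, let $K_{i,\ell}$ be the subfield of $\overline{\mathbb F}_2$ with $Q_i^{4^\ell}$ elements. The degrees of these fields are powers of two, so $K_{i-1,\ell}\subsetneq K_{i,\ell}$. Define
$$A_{i,\ell}=\mathbb Z_3\times K_{i,\ell}\times K_{i,\ell},\qquad \Sigma_{i,\ell}=A_{i,\ell}\times\dots\times A_{i,1},$$
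where $\Sigma_{i,0}$ contains only the empty string. These sets increase with $i$. The tail is $U=\Sigma_{N,L}$. For $x=(x_L,\dots,x_1)\in U$, the *tag* $\tau(x)\in\mathbb Z_3^L$ lists the first coordinates of the $x_\ell$.

Since $|A_{i,\ell}|\le Q_i^{3\cdot4^\ell}$, induction on $\ell$ gives
$$|\Sigma_{i,\ell}|\le Q_i^{4^{\ell+1}-2}.\tag{1}$$
Hence $|K_{i,\ell}\setminus K_{i-1,\ell}|\ge Q_i^{4^\ell}/2\ge Q_i|\Sigma_{i,\ell-1}|$. Working on each of these differences separately, we can fix maps $\varphi_\ell:K_{N,\ell}\to\Sigma_{N,\ell-1}$ such that, for all $i\in[N]$,
$$\text{every string in }\Sigma_{i,\ell-1}\text{ has at least }Q_i\text{ preimages under }\varphi_\ell\text{ in }K_{i,\ell}.\tag{2}$$

*Routes.* The elements of $A_{N,\ell}$ are called *addresses*. The *branches* of an address $u=(\beta,s,c)$ are the addresses $(\beta+1,\xi,c+s\xi)$ with $\xi\in K_{N,\ell}$. We say that $u$ *covers* itself and its branches.

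Given $\rho,x\in U$, the *route* of $x$ under $\rho$ starts in the state $\rho$ and processes the layers $\ell=L,\dots,1$. At layer $\ell$ the state has the form $(u,\sigma)$, with $u=(\beta,s,c)\in A_{N,\ell}$ and $\sigma\in\Sigma_{N,\ell-1}$. We call $u$ the *source* at this layer.

- If $x_\ell=u$, the next state is $\sigma$.
- If $x_\ell$ is a branch of $u$, the route *jumps*, and the next state is $\varphi_\ell(s)$.
- Otherwise the route fails.

The *word* $W(\rho,x)\subseteq[L]$ is the set of layers at which the route jumps. If the route fails, we write $W(\rho,x)=\bot$. We write $W_{\le\ell}$ and $W_{>\ell}$ for the parts of a word up to $\ell$ and above $\ell$. Under a fixed $\rho$, points that agree above layer $\ell$ follow the same route until they reach that layer. We use three further facts.

**(a)** Two distinct addresses are covered by at most one common source. If their first coordinates differ, these are $\beta$ and $\beta+1$, and arithmetic modulo $3$ identifies which address is the source. If their first coordinates agree, both are branches, and two points determine the line $\xi\mapsto c+s\xi$.

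**(b)** After a jump, the rest of the route depends only on $x$ and on the source at the jump.

**(c)** If $\tau(x)=\tau(x')$ and neither route fails under $\rho$, then $W(\rho,x)=W(\rho,x')$. Indeed, the current state and the tag determine whether a route jumps, and hence its next state.

*Tail concepts.* Split $[L]$ into $n$ *blocks* of $n$ consecutive layers. For each tag $\tau$, block $I$ and nonempty $E\subseteq I$, fix a layer $\theta(\tau,E)\in I$. Claim 8 will specify this choice.

The tag $\tau$ *rejects* a word $W$ if there are a block $I$ and a layer $\ell\in W\cap I$ such that $E=\{j\in W\cap I:j<\ell\}$ is nonempty and $\theta(\tau,E)=\ell$. Otherwise $\tau$ *accepts* $W$. Thus $\tau$ accepts $W$ exactly when it accepts $W\cap I$ for every block $I$. Define
$$g_\rho(x)=1\iff W(\rho,x)\ne\bot\text{ and }\tau(x)\text{ accepts }W(\rho,x).$$
For $i\in[N]$ let $\mathcal G_i=\{g_\rho:\rho\in\Sigma_{i,L}\}$, and let $\mathcal G_0$ consist of one member of $\mathcal G_1$. Then $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N$ are classes on the common domain $U$.

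The map $\rho\mapsto g_\rho$ is injective. To see this, note that $g_\rho(\rho)=1$ always. If $\rho\ne\rho'$, their addresses at the highest layer where they differ cannot each be a branch of the other, since $2\neq0$ in $\mathbb Z_3$. So $g_\rho(\rho')=0$ or $g_{\rho'}(\rho)=0$.

*Concept class.* For $0\le i\le N$, let
$$\mathcal C_i=\bigcup_{j=0}^{i}\{h\cup g:\ h\in\mathcal H\text{ has height }j,\ g\in\mathcal G_j\},$$
and put $\mathcal F_N=\mathcal C_N$. We have $|\mathcal C_0|=1$. At most $2^{ki}\le Q_i$ head concepts have height at most $i$, so (1) gives
$$|\mathcal C_i|\le Q_i\cdot Q_i^{\Lambda-2}<Q_{i+1}.\tag{3}$$

**Size of teaching set.**

*Intuition.* Suppose a sample with some positive point tries to keep a head concept from growing. It must use up the allowance of columns, which takes a positive point in each. It must also stop each of those columns from extending, which takes a negative point in each. Each unit of VC dimension thus costs the algorithm two points.

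**Claim 5 (Heads Can Grow).** *Let $i\in[N]$, and let $p\ne(T_i,0)$ be a sample of at most $k$ head points. If $p$ is consistent with some $h\in\mathcal H$ of height at most $i$, then it is consistent with a member of $\mathcal H$ of height exactly $i$.*

*Proof.* If $p$ has no positive point, then some point of $T_i$ lies outside $p$. The concept consisting of this point works.

Otherwise let $O\ne\emptyset$ be the set of columns with a positive point of $p$. Let $Z$ be the set of columns with a negative point of $p$ in rows $1,\dots,i$. Then $|O|+|Z|\le k$. Erase from $h$ all columns outside $O$. The result is still in $\mathcal H$ and consistent with $p$.

If some column lies in $O\setminus Z$, fill rows $1,\dots,i$ of that column. If none does, then $O\subseteq Z$, so $|O|\le\lfloor k/2\rfloor$ and one more column may be used. Since $|Z|\le k-1$, there is a column outside $Z$, and we fill its rows $1,\dots,i$. In both cases we obtain a member of $\mathcal H$ of height $i$ that is consistent with $p$. ∎

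**Claim 6 (Many Consistent Tails).** *For $i\in[N]$, every sample of at most $k$ points that is realizable by $\mathcal G_i$ is consistent with at least $Q_i$ members of $\mathcal G_i$.*

*Proof.* Let the sample be labeled by $g_\rho$, where $\rho\in\Sigma_{i,L}$. For each sample point $x\ne\rho$, mark the highest layer $j_x$ at which $x$ and $\rho$ differ. If $W(\rho,x)\ne\bot$, its largest element is $j_x$. In that case also mark $\theta(\tau(x),W(\rho,x)\cap I)$, where $I$ is the block of $j_x$. At most $2k<L$ layers are marked, so there is an unmarked layer $\ell$.

Write $\rho_\ell=(\beta,\xi,\eta)$. By (2), at least $Q_i$ elements $s\in K_{i,\ell}$ satisfy $\varphi_\ell(s)=(\rho_{\ell-1},\dots,\rho_1)$. For each of them, obtain $\rho^s\in\Sigma_{i,L}$ from $\rho$ by replacing $\rho_\ell$ with $(\beta-1,s,\eta-s\xi)$. The old address $\rho_\ell$ is a branch of the new one. The concepts $g_{\rho^s}$ are distinct, and we check that each agrees with $g_\rho$ at every sample point $x$.

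**Case 1: $j_x>\ell$.** Under both $\rho$ and $\rho^s$, the route reaches layer $j_x$ with the same source, and there it fails or jumps. By (b), the outcome is the same.

**Case 2: $j_x<\ell$ or $x=\rho$.** Under $\rho^s$, the route jumps at layer $\ell$ into the state $(\rho_{\ell-1},\dots,\rho_1)$. Under $\rho$ it enters this state without jumping. So either both routes fail, or $W(\rho^s,x)=W(\rho,x)\cup\{\ell\}$ with $\ell$ as the new largest element. A rejected word stays rejected. An accepted word stays accepted because $\ell$ is unmarked. ∎

Now consider a round of the algorithm on $\mathcal C_i$ with $i\ge1$. The sample $(T_i,0)$ leaves $\mathcal C_{i-1}$, which has fewer than $Q_i$ concepts by (3). For any other realizable sample of at most $k$ points, Claim 5 gives a head concept of height $i$ that fits its head part. Its tail part is realizable by $\mathcal G_i$, because the tail classes are nested, so Claim 6 gives $Q_i$ tail concepts that fit it. This sample therefore leaves at least $Q_i$ concepts.

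Hence $(T_i,0)$ is the unique greedy choice, and the algorithm returns the $kN$ points of $T_1\cup\dots\cup T_N$.

**VC dimension of the concept class.** We bound the head and the tail separately.

**Claim 7 (Dimension of the Head).** *$\mathcal H$ has VC dimension at most $\lfloor k/2\rfloor+2$.*

*Proof.* The all-ones labeling shows that a shattered set meets at most $\lfloor k/2\rfloor+1$ columns. Reading the rows in increasing order, no concept shows the pattern $(0,1,1)$ in a column, and no concept shows $(0,1)$ in two columns. So a shattered set has at most two points in any column, and has two points in at most one column. ∎

For the tail, we first choose $\theta$. Let $b=\lceil4n\ln(4n)\rceil$ and $t=8n^3$.

**Claim 8 (Few Commonly Accepted Words).** *There is a choice of $\theta$ such that, for every block $I$ and every set $Z$ of $b$ tags, at most $t$ subsets of $I$ are accepted by all tags in $Z$.*

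*Proof.* Choose the values of $\theta$ independently and uniformly. View the subsets of $I$ as a tree rooted at $\emptyset$, where the parent of $E$ is $E\setminus\{\max E\}$. The sets accepted by all of $Z$ form a subtree containing the root. If it has more than $t$ nodes, it contains a rooted subtree with exactly $t$ edges.

There are at most $(4n)^t$ rooted subtrees with $t$ edges. Indeed, a depth-first traversal makes $2t$ moves up or down, and each downward move adds one of $n$ layers.

Fix such a subtree, and suppose that a node $E\ne\emptyset$ has $s$ children in it. A tag $\tau$ accepts these children only if $\theta(\tau,E)$ avoids $s$ given layers, which has probability $1-s/n\le e^{-s/n}$. These events are independent over the pairs $(\tau,E)$. At least $t-n\ge t/2$ edges descend from nodes other than the root. So all tags of $Z$ accept the whole subtree with probability at most $e^{-bt/(2n)}=e^{-4bL}$.

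Our choice of $b$ gives $(4n)^t\le e^{2bL}$. A union bound over $I$, $Z$ and the subtree bounds the failure probability by $n\,3^{bL}e^{-2bL}<1$. ∎

**Claim 9 (Reduction to One Word).** *Let $S\neq\emptyset$ be shattered by $\mathcal G_N$. There are anchors $a,a'\in S$, possibly equal, a word $P$, and, for each $x\in S'=S\setminus\{a,a'\}$, a layer $m_x$ and a word $W^x$, with the following properties.*

*(i) If $g_{\rho'}(a)=g_{\rho'}(a')=1$ and $P'=W(\rho',a)$, then every $x\in S'$ satisfies*
$$W(\rho',x)=\begin{cases}\bot&\text{if }m_x\in P'\setminus P,\\ W^x_{\le m_x}\cup P'_{>m_x}&\text{otherwise.}\end{cases}\tag{4}$$

*(ii) The points of $S'$ have distinct tags.*

*Proof.* Fix $\rho$ with $g_\rho=1$ on $S$, and put $W^x=W(\rho,x)$. Choose $a\in S$ minimizing $\sum_{\ell\in W^a}2^\ell$, and let $P=W^a$. For $x\in S\setminus\{a\}$, let $\ell_x$ be the highest layer at which $x$ and $a$ differ. The words $W^x$ and $P$ agree above $\ell_x$. At layer $\ell_x$ at least one of the two routes jumps, so the choice of $a$ forces $\ell_x\in W^x$.

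Let $\ell_0$ be the largest of the layers $\ell_x$ that belong to $P$, and choose $a'$ with $\ell_{a'}=\ell_0$. If there is no such layer, put $\ell_0=0$ and $a'=a$. Set $m_x=\max\{\ell_x,\ell_0\}$.

To prove (i), note that under $\rho'$ the route of $x$ follows that of $a$ above $m_x$, where it records $P'_{>m_x}$.

**Case 1: $\ell_x>\ell_0$.** Here $m_x=\ell_x\notin P$. So under $\rho$ the source at this layer is $a_{\ell_x}$, and $x_{\ell_x}$ is one of its branches. If $\ell_x\notin P'$, the source is the same under $\rho'$, and (b) gives (4). If $\ell_x\in P'$, a different source covers $a_{\ell_x}$. By (a) it cannot cover $x_{\ell_x}$, so the route fails.

**Case 2: $\ell_x\le\ell_0$.** Here $m_x=\ell_0\in P$. Under both $\rho$ and $\rho'$, the source at layer $\ell_0$ covers the distinct addresses $a_{\ell_0}$ and $a'_{\ell_0}$. By (a), the two sources coincide. Under $\rho$ the route of $x$ jumps at $\ell_0$, because either $\ell_x=\ell_0$, or $x$ follows $a$ through this layer. Now (b) gives (4).

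For (ii), suppose that distinct $x,x'\in S'$ have the same tag. By (c), $W^x=W^{x'}$. If $m_x>m_{x'}$, then $m_x=\ell_x\in W^x\setminus P$, whereas $W^{x'}$ agrees with $P$ above $m_{x'}$. This is impossible, and by symmetry $m_x=m_{x'}$. Then (4) shows that $x$ and $x'$ receive the same label whenever both anchors are positive, which contradicts shattering. ∎

**Lemma 10 (Dimension of the Tail).** *With $\theta$ as in Claim 8, $\mathcal G_N$ has VC dimension at most $6n\log(4n)$.*

*Proof.* Let $S\neq\emptyset$ be shattered, and apply Claim 9. We show that $|S'|\le b+n+n\log t$, and may assume $|S'|>b$. Let $B$ consist of $b$ points of $S'$ with the smallest values of $m_x$. Put $m=\max_{x\in B}m_x$ and $V=S'\setminus B$.

Every labeling of $V$ is realized by some $g_{\rho'}$ that equals $1$ on $B\cup\{a,a'\}$. Let $P'=W(\rho',a)$. Some positive point $x\in B$ has $m_x=m$, so $m\notin P'\setminus P$. Since $m_x\ge m$ on $V$, equation (4) shows that $P'_{>m}$ determines the labeling of $V$.

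By (4) again, the word of each point of $B$ agrees with $P'$ above $m$. So for every block $I$ lying entirely above $m$, the set $P'\cap I$ is accepted by the $b$ distinct tags of $B$. Claim 8 leaves at most $t$ possibilities for it. At most one other block contains layers above $m$, and it contributes at most $2^n$ possibilities. Thus $2^{|V|}\le2^nt^n$, as required.

Finally, $b\le3n\log(4n)+1$ and $n\ge2$ give
$$|S|\le2+b+n+n\log(8n^3)\le6n\log(4n).\qquad∎$$

If $\mathcal F_N$ shatters a set, then $\mathcal H$ shatters its head part and $\mathcal G_N$ shatters its tail part. Claim 7 and Lemma 10 therefore prove Part 1.

**Size of the concept class and domain.** By (3), $|\mathcal F_N|<Q_{N+1}$. By (1), the domain has at most $kN+Q_N^{\Lambda-2}<Q_{N+1}$ points. From $n\le\sqrt{2k}+1$ and $k\ge2$ we get $L+1\le5k$, and hence
$$\log\log Q_{N+1}=2(L+1)(N+1)\le20kN.$$
This gives Part 2 and the inequality in Part 3, completing the proof of Theorem 4.

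## 4 Upper bound for $k\ge2d$

In Section 3, each unit of VC dimension in the head absorbed two of the algorithm's points. We now show that this rate is optimal.

**Theorem 11 (Upper Bound for $k\ge2d$).** *Let $d\ge1$ and $k\ge2d$. Define $n_1=1$ and $n_{r+1}=n_r+2^{(kn_r)^r}+1$. On every finite class $\mathcal C$ of VC dimension at most $d$, $\mathrm{Greedy}(\mathcal C,k)$ performs fewer than $n_{d+1}$ rounds, however ties are broken.*

The output thus has fewer than $kn_{d+1}$ points. For $k\ge40d^2$, the bound $\mathrm{TS}_{\min}\le40d^2$ of Hu et al. (2017) shows that Algorithm 1 returns at most $40d^2$ points in a single round. So one function of $d$ bounds the output for all $k\ge2d$.

**Setup.** Let the run be $\mathcal C=\mathcal C_0\supsetneq\mathcal C_1\supsetneq\dots\supsetneq\mathcal C_M$, now indexed by time. Exchanging the two labels at a point affects neither the algorithm nor the VC dimension. We may therefore assume that the final concept is identically zero. Round $t$ then chooses a sample $(T_t,0)$. Write $Y_t=T_1\cup\dots\cup T_t$.

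Call a sample *$t$-admissible* if it is empty, or if it is consistent with some but not all concepts of $\mathcal C_t$. A $t$-admissible sample is also $s$-admissible for every $s\le t$. Greediness enters only through the next claim, a form of the minimality argument used by Kuhlmann (1999), Chen, Cheng and Tang (2016) and Hu et al. (2017).

**Claim 12.** *For $1\le t\le M$, every $t$-admissible sample $p$ of at most $k$ points is consistent with a concept of $\mathcal C_{t-1}\setminus\mathcal C_t$.*

*Proof.* This is clear if $p$ is empty. If it failed for a nonempty $p$, then $\mathcal C_{t-1}|_p$ would be a nonempty proper subset of $\mathcal C_t$. This contradicts the choice made in round $t$. ∎

**Building a shattered set.**

*Intuition.* We find two points $y_s,y_t$, from rounds $s<t$, such that setting either one to $1$ leaves the same subsets of the early rounds shattered. Any such subset that is shattered when $y_s=0$ and $y_t=1$ is then shattered under both labels of $y_s$. Two sample points thus buy one more shattered point. This is reminiscent of alternation arguments for indiscernible sequences in model theory, but it needs only the pigeonhole principle.

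**Lemma 13.** *Let $r\ge1$ and $n_r\le M$. If $p$ is an $n_r$-admissible sample of at most $k-2(r-1)$ points, then $\mathcal C|_p$ shatters an $r$-element subset of $Y_{n_r}$.*

*Proof.* We use induction on $r$. For $r=1$, the class $\mathcal C|_p$ contains a concept of $\mathcal C_1$ by admissibility, and a concept outside $\mathcal C_1$ by Claim 12. These two differ at a point of $T_1$.

Now let $n_{r+1}\le M$, and let $p$ be $n_{r+1}$-admissible with at most $k-2r$ points. For each $t$ with $n_r<t\le n_{r+1}$, Claim 12 gives a concept $c_t\in\mathcal C_{t-1}\setminus\mathcal C_t$ consistent with $p$. Choose $y_t\in T_t$ with $c_t(y_t)=1$. Since $c_t$ vanishes on $Y_{t-1}$, we have $y_t\notin Y_{t-1}$. Let
$$\mathcal A_t=\big\{A\subseteq Y_{n_r}:\ |A|=r\text{ and }\mathcal C|_{p\cup\{(y_t,1)\}}\text{ shatters }A\big\}.$$
As $|Y_{n_r}|\le kn_r$, there are at most $2^{(kn_r)^r}$ possible families. Hence $\mathcal A_s=\mathcal A_t$ for some $n_r<s<t\le n_{r+1}$.

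Consider the sample
$$p'=p\cup\{(y_s,0),(y_t,1)\},$$
which has at most $k-2(r-1)$ points. It is consistent with $c_t$ and inconsistent with the zero concept. Both concepts belong to $\mathcal C_{n_r}$, so $p'$ is $n_r$-admissible. By induction, $\mathcal C|_{p'}$ shatters an $r$-element set $A\subseteq Y_{n_r}$.

Dropping $(y_t,1)$ from $p'$ shows that $\mathcal C|_{p\cup\{(y_s,0)\}}$ shatters $A$. Dropping $(y_s,0)$ instead shows that $A\in\mathcal A_t=\mathcal A_s$, so $\mathcal C|_{p\cup\{(y_s,1)\}}$ also shatters $A$. Therefore $\mathcal C|_p$ shatters the $(r+1)$-element set $A\cup\{y_s\}\subseteq Y_{n_{r+1}}$. ∎

**Concluding the bound.** Suppose that $M\ge n_{d+1}$. Since $k-2d\ge0$, Lemma 13 applies with $r=d+1$ and the empty sample. It gives $d+1$ points shattered by $\mathcal C$, a contradiction. This proves Theorem 11.

## Appendix A. Bounding the number of rounds for every $k\ge2$

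We recall the argument of Moran et al. (2015), to make the dependence on $d$ and $k$ in our table explicit. Let $v=2^{d+1}$, and regard each domain point as a function on the current class $\mathcal C$. These functions form a class of VC dimension at most $v$ (Assouad, 1983). In such a class, a family whose members pairwise disagree on at least a $\delta$ fraction of inputs has size at most $e(v+1)(2e/\delta)^v$ (Haussler, 1995).

Suppose that a round with $k\ge2$ keeps a $\delta$ fraction of $\mathcal C$. Then every realizable two-point sample keeps at least this fraction, so any two distinct functions disagree on at least a $\delta$ fraction of $\mathcal C$. If there are $m$ distinct functions, the Sauer–Shelah lemma and Haussler's bound give
$$|\mathcal C|\le(m+1)^d\le(60/\delta)^{dv}.$$
While $\log|\mathcal C|\ge12dv$, each round therefore multiplies $\log|\mathcal C|$ by at most $1-1/(2dv)$. Every round also at least halves the class. So for $|\mathcal C|\ge4$ there are $O(d2^d\log\log|\mathcal C|)$ rounds, and the output has size $O(kd2^d\log\log|\mathcal C|)$.
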